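# Modified Newton-type methods for the NCP with multiscale NCP-functions and their iteration bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton-type methods for the nonlinear complementarity problem (NCP) with a continuously differentiable $P_0$-function $F$. Our first method uses an NCP-function with $m$ scales and solves one linear system per iteration. Its accumulation points are solutions, and it converges superlinearly if one of them is $b$-regular. Suppose that, on the initial level set, the Jacobians are $P$-matrices with Chen–Xiang constant at most $\beta$, norm at most $2^m$ and Lipschitz constant $\Gamma$, all in the maximum norm. Then the residual falls from $\theta_0$ to $\varepsilon$ in $O(1+\beta^2(m\log(\theta_0/\varepsilon)+\Gamma\theta_0))$ iterations, in any dimension.

For affine $F$ we give a second, randomized method that tunes its own NCP-functions. For a $P$-matrix $M$, in exact arithmetic, the expected number of linear systems is linear in a scaling-invariant number $\zeta(M)$, and polynomial in the dimension and the logarithms of $\beta$, $\|M\|$ and $1/\varepsilon$. We show that $\zeta\le\sqrt{1+\kappa^*}$, where $\kappa^*$ is the optimized handicap, and that $\zeta\le2$ on a family on which $\kappa^*$ is unbounded.

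**Keywords:** nonlinear complementarity problem; NCP-function; Newton-type method; superlinear convergence; iteration complexity

## 1 Introduction

We are concerned with the problem NCP($F$) of finding $x\in\mathbb R^n$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
Our standing assumption is that $F:\mathbb R^n\to\mathbb R^n$ is a continuously differentiable $P_0$-function.

**Definition 1** An *NCP-function* is a real function on $\mathbb R^2$ whose zero set is $\{(a,b):\min(a,b)=0\}$.

Kanzow and Kleinmichel [2] introduced the family
$$\phi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad 0<\lambda<4,$$
which contains the Fischer–Burmeister function. Xie and Deng [1] combined it with the perturbed Newton equation that Yamashita and Fukushima [3] had designed for monotone problems. Theorems 10 and 12 of [1] assert that accumulation points are solutions and that the convergence is superlinear. The second proof uses a bound on the inverse Newton matrices. This requires a regularity hypothesis: for $F(x)=(x-1)^3$ the matrices tend to zero at the solution. Sun [4] obtained global and, under a nonsingularity condition, superlinear convergence for $P_0$-functions by regularization. These results are asymptotic and do not bound the number of iterations.

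Such bounds are known for other methods. Ueda and Yamashita [5] proved an $O(\log\varepsilon^{-1})$ bound, with a problem-dependent constant, for a Levenberg–Marquardt method on uniform $P$-functions. For linear problems, Burke and Xu [6] gave a bound that is quadratic in a condition measure of the $P$-matrix, and Vladu [7] obtained $\tilde O(n^{1/3})$ iterations for symmetric $M$-matrices.

Classical interior point bounds are linear in the handicap $\kappa$ [8]. E.-Nagy and Végh [9] replaced $\kappa$ by its infimum $\kappa^*$ over row scalings. Ma, Végh and Vladu [10] reduced the dependence to $\sqrt{1+\kappa}$, and observed that their method combined with [9] gives $\sqrt{1+\kappa^*}$. This is the best handicap dependence known to us.

We make the convergence theory of [1] quantitative in two steps.

* Algorithm 1 keeps the format of [1], with one perturbed Newton equation and one line search per iteration. It is globally convergent, and superlinearly convergent at $b$-regular solutions (Theorems 8 and 9). For Lipschitz continuous $P$-matrix Jacobians with bounded Chen–Xiang constant, its iteration bound is free of $n$ and only *logarithmic* in $\|F'\|$ (Theorem 10). No linearity, monotonicity or sign pattern is assumed.
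* For affine $F$, the randomized Algorithm 2 adapts the NCP-function of each index. For approximate solution of $P$-matrix problems in exact arithmetic, it replaces $\sqrt{1+\kappa^*}$ by a number $\zeta$ that is never larger and can be arbitrarily smaller (Theorem 17, Corollary 18 and Example 1). The accompanying polynomial factor is large.

Several ingredients have precedents. The perturbation of Newton coefficients comes from [1, 3]. Control of Newton steps in the maximum norm appears, for exponential objectives, in [11]. Moving along a Newton direction to the next kink is Katzenelson's method [12]. Random right-hand sides combined with rescaling and restarts were used by Kelner and Spielman [13], and rescaling after a slow step is used in [9]. Weights built from maximum-product paths are classical and also occur in [10].

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $e$ for the vector of ones, and $D_p=\operatorname{diag}(p)$. Also $b_-=\max(-b,0)$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\lambda$.

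**Definition 2** A matrix is a *$P_0$-matrix* (*$P$-matrix*) if all its principal minors are nonnegative (positive). The mapping $F$ is a *$P_0$-function* if, whenever $x\ne y$, some $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

The Jacobians of a differentiable $P_0$-function are $P_0$-matrices [14]. We shall often use the expansion
$$\det(D_p+D_qM)=\sum_{J\subseteq\{1,\dots,n\}}\ \prod_{i\notin J}p_i\prod_{i\in J}q_i\ \det M_{JJ}.\tag{1}$$
It shows that the determinant is positive if $M$ is a $P_0$-matrix and $p,q>0$. The same holds if $M$ is a $P$-matrix, $p,q\ge0$ and $p+q>0$.

For a $P$-matrix $M$ put
$$\beta(M)=\max_{s\in[0,1]^n}\|(I-D_s+D_sM)^{-1}\|,\qquad \chi(M)=\sup_D\|(M+D)^{-1}D\|,$$
where $D$ ranges over positive diagonal matrices. Chen and Xiang [15] proved that the solution $x^*$ of the problem with $F(x)=Mx+r$ satisfies
$$\|x-x^*\|\le\beta(M)\,\|\min(x,Mx+r)\|\quad\text{for all }x.\tag{2}$$

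**Lemma 3** *For a $P$-matrix $M$ and $\omega>0$,*
$$\chi(M)=\max\{1,\max_J\|M_{JJ}^{-1}M_{JJ^c}\|\}\le\beta(M),\qquad \beta(\omega M)\le\chi(M)+\omega^{-1}\max_J\|M_{JJ}^{-1}\|.$$

*Proof* Let $z$ solve $(I-D_s+D_sM)z=(I-D_s)v+D_sw$. When only $s_i$ varies, Cramer's rule expresses $z$ as an affine vector function divided by a positive affine function. So $z$ stays on the segment between its values at $s_i=0$ and $s_i=1$. Hence $\|z\|$ is largest when $s$ is the indicator vector of some $J$, and then
$$z_{J^c}=v_{J^c},\qquad z_J=M_{JJ}^{-1}(w_J-M_{JJ^c}v_{J^c}).$$
For $w=0$ and $s_i=1/(1+D_{ii})$ we have $z=(M+D)^{-1}Dv$. This gives the formula for $\chi$, by continuity, and the inequality $\chi\le\beta$. Taking $w=v$ and $\omega M$ in place of $M$ gives the last bound. □

Let $f=-\phi_\lambda$. We denote its partial derivatives by $f_1,f_2$, and its second derivative in the direction $(u,v)$ by $f''[u,v]$.

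**Lemma 4** *The function $f$ has the sign of $\min(a,b)$, and $|f|\asymp|\min(a,b)|$. Away from the origin, $0\le f_1,f_2\le2$ and*
$$f_2\asymp\frac{a^2+b_-^2}{a^2+b^2},\qquad |f''[u,v]|\lesssim\frac{b^2u^2+a^2v^2}{(a^2+b^2)^{3/2}}.$$

*Proof* Put $\gamma=1-\lambda/2\in(-1,1)$, $w=b-\gamma a$ and $N=(w^2+(1-\gamma^2)a^2)^{1/2}$. Then $f=a+b-N$ and $N\asymp(a^2+b^2)^{1/2}$.

If $a+b>0$, then $f=(4-\lambda)ab/(a+b+N)$, and the denominator is $\asymp\max(a,b)$. Otherwise $-f=N+|a+b|\asymp|\min(a,b)|$.

Next, $f_2=1-w/N\in[0,2]$ and $N(N+w)f_2=(1-\gamma^2)a^2$. For $b\ge|a|$ we have $0\le w\le N$, so $f_2\asymp a^2/N^2$. For $|b|\le|a|$ the same identity gives $f_2\asymp1$. For $b\le-|a|$ we have $w\le0$, so $f_2\ge1$. The bound on $f_1$ follows by symmetry. Finally, $f''[u,v]=-(1-\gamma^2)(bu-av)^2/N^3$. □

For an integer $m\ge1$ we define the *multiscale function*
$$\psi(a,b)=f(a,b)+\frac1m\sum_{j=1}^m f\big(f(a,b),2^{-j}b\big)$$
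and the weight
$$W(b)=\frac1{(1+|b|)^2}+\frac1m\sum_{j=1}^m\frac{2^j}{(2^j+|b|)^2}.$$
With $B=1+|b|$ we have
$$B^{-2}\le W(b)\le\frac2B,\qquad W(b)\ge\frac1{8mB}\ \text{ if }|b|\le2^m,\qquad W(b')\le4W(b)\ \text{ if }|b'-b|\le\frac B2.\tag{3}$$
The first and last statements hold term by term. For the middle one, take the least $j\ge0$ with $|b|\le2^j$. Then $2^j\le2B$, so $2^j/(2^j+|b|)^2\ge1/(8B)$.

The middle estimate is the purpose of the construction. Along a level curve, $f_2$ decays like $B^{-2}$, whereas $\psi_b$ stays of order at least $1/(mB)$ over an exponentially long range.

**Lemma 5** *The function $\psi$ is positively homogeneous of degree one and Lipschitz with constant $C$. It satisfies $|\psi|\asymp|\min(a,b)|$, so it is an NCP-function, and it is smooth where $\psi\ne0$. If $\frac14\le|\psi(a,b)|\le2$, then*
$$\psi_a\asymp(1+|a|)^{-2},\qquad\psi_b\asymp W(b),\qquad|\psi''[u,v]|\lesssim u^2+W(b)v^2/B.\tag{4}$$

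*Proof* Homogeneity and the Lipschitz bound are inherited from $f$. Let $z=f(a,b)$. Since $b_-\lesssim|z|$, each $\min(z,2^{-j}b)$ has modulus $\lesssim|z|$, and it has the sign of $z$. Thus $|\psi|\asymp|z|$. Where $z\ne0$, no argument of $f$ is the origin, which gives smoothness.

Now let $\frac14\le|\psi|\le2$. We claim that each of the pairs $(\alpha,\sigma)=(a,b)$ and $(\alpha,\sigma)=(z,2^{-j}b)$ satisfies
$$f_2(\alpha,\sigma)\asymp(1+|\sigma|)^{-2},\qquad|f''(\alpha,\sigma)[u,v]|\lesssim u^2+v^2(1+|\sigma|)^{-3}.$$
For $(z,2^{-j}b)$, and for $(a,b)$ with $a\le b$, we have $|\alpha|\asymp1$ and $\sigma_-\lesssim1$, so Lemma 4 gives the claim. For $(a,b)$ with $b<a$, we have $|b|\asymp1$ and $a^2+b_-^2\ge(a^2+b^2)/2$, and Lemma 4 gives it again. By symmetry, $f_1(a,b)\asymp(1+|a|)^{-2}$.

Put $\nu=1+\frac1m\sum_jf_1(z,2^{-j}b)\in[1,3]$ and $\dot z=f_1(a,b)u+f_2(a,b)v$. The chain rule gives
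$$\psi_a=\nu f_1(a,b),\qquad\psi_b=\nu f_2(a,b)+\frac1m\sum_j2^{-j}f_2(z,2^{-j}b),$$
$$\psi''[u,v]=\nu f''(a,b)[u,v]+\frac1m\sum_jf''(z,2^{-j}b)[\dot z,2^{-j}v].$$
Now (4) follows from the claim, because $\dot z^2\lesssim u^2+v^2B^{-4}$ and
$$4^{-j}(1+2^{-j}|b|)^{-3}\le B^{-1}\,2^j(2^j+|b|)^{-2}.\qquad\square$$

## 3 Algorithm and global convergence

Let $\Psi_i(x)=\psi(x_i,F_i(x))$ and $\theta(x)=\|\Psi(x)\|$, so that $\theta(x)\asymp\|\min(x,F(x))\|$. If $\theta=\theta(x)>0$, put $(a_i,b_i)=(x_i,F_i(x))/\theta$. Call $i$ *large* if $|\Psi_i(x)|\ge\theta/2$, and *small* otherwise. Set
$$(p_i,q_i)=\begin{cases}\nabla\psi(a_i,b_i),&i\text{ large},\\ \big((1+|a_i|)^{-2},\,W(b_i)\big),&i\text{ small}.\end{cases}$$
Our modified Newton equation is
$$Gd=-D_px-D_qF(x),\qquad G=D_p+D_qF'(x).\tag{5}$$
By Euler's identity, the large rows of (5) are exact Newton equations for $\Psi_i=0$. Only the small rows are perturbed.

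**Lemma 6** *If $\theta(x)>0$, then $G$ is nonsingular, and for all $i$*
$$p_i\asymp(1+|a_i|)^{-2},\quad q_i\asymp W(b_i),\quad p_i+q_i\asymp1,\quad|p_ia_i+q_ib_i|\le3.$$

*Proof* The first two relations follow from (4) and the definition. They imply the third, since $\min(|a_i|,|b_i|)\lesssim1$. The fourth follows from Euler's identity for large $i$ and from (3) for small $i$. As $p,q>0$, (1) shows that $G$ is nonsingular. □

**Algorithm 1**

* Step 1. Start: fix $\lambda\in(0,4)$, an integer $m\ge1$ and $x^0\in\mathbb R^n$. Put $k=0$.
* Step 2. Stopping test: return $x^k$ if $\theta(x^k)=0$.
* Step 3. Direction: obtain $d^k$ from (5) at $x^k$.
* Step 4. Step length: take the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ with $\theta(x^k+t_kd^k)\le(1-t_k/4)\theta(x^k)$.
* Step 5. Move: put $x^{k+1}=x^k+t_kd^k$, increase $k$ and return to Step 2.

**Lemma 7** *Let $\theta=\theta(x)>0$, let $d$ solve (5), and let $\delta\ge1$ satisfy $\|d\|\le\delta\theta$. Put $\mu=\max\{m,2^{-m}\|F'(x)\|\}$. For $0\le t\le c/(\mu\delta^2)$,*
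$$\theta(x+td)\le(1-t/2)\theta+C\|F(x+td)-F(x)-tF'(x)d\|.\tag{6}$$

*Proof* Fix $i$ and omit it from $a_i,b_i$. Put $u=d_i/\theta$, $v=(F'(x)d)_i/\theta$ and $g(t)=\psi(a+tu,b+tv)$. Since $\psi$ is homogeneous and Lipschitz, it suffices to prove $|g(t)|\le1-t/2$.

We have $|u|\le\delta$. Row $i$ of (5) and Lemma 6 give $W(b)|v|\lesssim\delta$. If $|b|\le2^m$, then (3) yields $|v|\lesssim m\delta B$. If $|b|>2^m$, then $|v|\le\|F'(x)\|\delta\le\mu\delta B$. In both cases $|v|\lesssim\mu\delta B$.

For small $c$ we therefore have $|tv|\le B/2$. By (3) and (4),
$$|g'(t)|\lesssim\delta,\qquad|g''(t)|\lesssim\delta^2+W(b)|v|\cdot\frac{|v|}B\lesssim\mu\delta^2\qquad\text{whenever }\tfrac14\le|g(t)|\le2.$$
Decrease $c$ so that $c\le\frac12$ and $g$ varies by less than $\frac18$ on any subinterval on which $\frac14\le|g|\le2$.

If $i$ is small, then $|g(0)|<\frac12$, and hence $|g(t)|\le\frac58\le1-t/2$. If $i$ is large, then $|g|$ stays in $[\frac14,2]$ and $g'(0)=-g(0)$. Taylor's formula gives $|g(t)|\le1-t+C\mu\delta^2t^2$, which is at most $1-t/2$ for small $c$. □

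**Theorem 8** *Algorithm 1 is well defined, and all accumulation points of its iterates solve NCP($F$).*

*Proof* Step 3 is possible by Lemma 6. Step 4 terminates because the last term of (6) is $o(t)$.

Suppose that a subsequence tends to $\bar x$ with $\theta(\bar x)>0$. By Lemma 6, the numbers $p_i,q_i$ stay in a compact subset of $(0,\infty)$ along it. By (1), the inverses $G^{-1}$, and hence the directions, are bounded along it. Since $F'$ is uniformly continuous on compact sets, (6) bounds the corresponding $t_k$ away from zero. The decreasing sequence $\theta(x^k)$ therefore tends to zero, a contradiction. □

## 4 Fast convergence and iteration bound

A solution $x^*$ is *$b$-regular* if $F'(x^*)_{JJ}$ is nonsingular whenever
$$\{i:x_i^*>0\}\subseteq J\subseteq\{i:F_i(x^*)=0\}.\tag{7}$$
Strict complementarity is not required.

**Theorem 9** *If an infinite sequence generated by Algorithm 1 has a $b$-regular accumulation point $x^*$, then it converges to $x^*$ Q-superlinearly, and eventually $t_k=1$. The rate is Q-quadratic if $F'$ is Lipschitz near $x^*$.*

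*Proof* Let $x\to x^*$ with $\theta=\theta(x)>0$, and put $\Delta=\|x-x^*\|$. Then $\theta=O(\Delta)$. By Lemma 6, $p_i=O(\theta^2)$ if $x_i^*>0$. Since $W(b)\le(1+2^m)/b^2$, also $q_i=O(\theta^2)$ if $F_i(x^*)>0$.

Every limit of the bounded coefficients $(p,q)$ has $p+q>0$, so $J=\{i:q_i>0\}$ satisfies (7). In the limit, the term of (1) belonging to this $J$ is positive and the other terms are nonnegative. Hence $G^{-1}$ is bounded near $x^*$. From (5),
$$G(x+d-x^*)=-D_px^*-D_qF(x^*)+D_q\big(F(x^*)-F(x)-F'(x)(x^*-x)\big).$$
Thus $\|x+d-x^*\|$ is $o(\Delta)$, and it is $O(\Delta^2)$ in the Lipschitz case.

In particular $\Delta\le2\|d\|=O(\theta)$ near $x^*$, so $\theta(x+d)=o(\theta)$. Once an iterate is close enough to $x^*$, the unit step is accepted and at least halves the distance to $x^*$. The assertions follow by induction. □

Write $\theta_k=\theta(x^k)$ and $\mathcal L=\{x:\theta(x)\le\theta_0\}$.

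**Theorem 10** *Suppose that, for all $x,y\in\mathcal L$, the Jacobian $F'(x)$ is a $P$-matrix and*
$$\beta(F'(x))\le\beta,\qquad\|F'(x)\|\le2^m,\qquad\|F'(x)-F'(y)\|\le\Gamma\|x-y\|.$$
*Then every iteration of Algorithm 1 satisfies*
$$\theta_{k+1}\le\Big(1-\frac c{\beta^2(m+\Gamma\theta_k)}\Big)\theta_k.$$
*For $0<\varepsilon<\theta_0$, the residual is at most $\varepsilon$ after at most*
$$1+C\beta^2\big(m\ln(\theta_0/\varepsilon)+\Gamma\theta_0\big)$$
*iterations. The constants depend only on $\lambda$.*

*Proof* With $s_i=q_i/(p_i+q_i)$ we have $G=D_{p+q}(I-D_s+D_sF'(x^k))$. Lemma 6 gives $\|d^k\|\le C\beta\theta_k$. So Lemma 7 applies with $\delta=C\beta$ and $\mu=m$.

Put $\bar t=c_1/(\beta^2(m+\Gamma\theta_k))$, with $c_1$ small and depending only on $\lambda$. If $t\le\bar t$ and the segment $[x^k,x^k+td^k]$ lies in $\mathcal L$, the norm in (6) is at most $\Gamma t^2\|d^k\|^2/2$. Hence
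$$\theta(x^k+td^k)\le(1-t/4)\theta_k.\tag{8}$$
By (6), the segment lies in $\mathcal L$ for small $t>0$. By (8) and continuity, it cannot leave $\mathcal L$ before $\bar t$. Thus $t_k\ge\bar t/2$, which proves the first assertion.

Consequently, each iteration lowers $m\ln\theta+\Gamma\theta$ by at least $(m+\Gamma\theta_k)t_k/4\ge c_1/(8\beta^2)$. Summation gives the second assertion. □

## 5 Modified algorithm for affine mappings

Algorithm 1 uses the same NCP-function for all indices, and $\beta$ depends on the scaling of the problem. We now let the method choose a function for each index. In this section $F(x)=Mx+r$, where $M$ is a $P_0$-matrix and $r\ne0$. Arithmetic is exact, and the constants in $O(\cdot)$ are absolute.

**Definition 11** For a positive diagonal matrix $D=\operatorname{diag}(D_i)$ let $R(D)=D(M+D)^{-1}$. A *weight* is a function $\eta:(0,\infty)\to(0,\infty)$ such that $\eta(t)$ and $t/\eta(t)$ are nondecreasing. We denote by $\zeta(M)\in[1,\infty]$ the infimum of all $Z\ge1$ for which there are weights $\eta_1,\dots,\eta_n$ with
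$$|R(D)_{ij}|\,\eta_j(D_j)\le Z\,\eta_i(D_i)\quad\text{for all }D,i,j.\tag{9}$$

The *handicap* $\kappa(M)$ is the infimum of all $\kappa\ge0$ such that
$$\sum_i\big(x_i(Mx)_i\big)_-\le(1+4\kappa)\sum_i\max\{x_i(Mx)_i,0\}\quad\text{for all }x.$$
The *optimized handicap* $\kappa^*(M)$ is the infimum of $\kappa(UM)$ over positive diagonal $U$.

**Lemma 12** *For positive diagonal $U,V$ we have $\zeta(UMV)=\zeta(M)$. Moreover $\zeta(M)\le\sqrt{1+\kappa^*(M)}$, and $\zeta(M)\le\chi(M)\le\beta(M)$ if $M$ is a $P$-matrix.*

*Proof* Replacing $(M,D)$ by $(UMV,UDV)$ turns $R$ into $URU^{-1}$. The weights $U_{ii}\eta_i(t/(U_{ii}V_{ii}))$ then preserve (9), which proves the invariance. The choice $\eta_i(t)=t$ gives $\zeta\le\chi$.

For $\eta_i(t)=\sqrt t$, condition (9) is a bound on the entries of $(I+D^{-1/2}MD^{-1/2})^{-1}$. By [10, Theorem 1.1], if $\kappa=\kappa(M)$ is finite, the spectral norm of this matrix is at most $(1+\kappa^2/(\frac14+\kappa))^{1/2}\le\sqrt{1+\kappa}$. Apply this to each $UM$ and use the invariance. □

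Fix an integer $m\ge1$ with $\|M\|\le2^m$, and put
$$H=2m+2,\qquad Q=2^{4mn},\qquad\Lambda=Q^n,\qquad\Theta=\Lambda^3.$$
If all $D_i\in[2^{-m},2^m]$, then $\det(M+D)\ge2^{-mn}$ by (1), and each cofactor has modulus at most $2^{(m+1)(n-1)}$. Since $n\le2^{n-1}$,
$$\|(M+D)^{-1}\|\le2^{-3m}Q.\tag{10}$$

In the rest of this section $k,l\in\{-m,\dots,m\}$ label scales. A *table* is an array with $1\le\eta_{ik}\le\Lambda$ and $\eta_{ik}\le\eta_{i,k+1}\le2\eta_{ik}$. Given a table, draw independent numbers $\rho_{ik}$ uniformly from $[0,\frac18]$, and set
$$h_{ik}=\rho_{ik}\eta_{ik}+\sum_l\eta_{il}\min(1,2^{k-l}),\qquad\psi_i(a,b)=\min_k\frac{2^ka+b}{h_{ik}}.$$
Each term of the sum is at most $\eta_{ik}$, so $0<h_{ik}\le H\eta_{ik}$. The function $\psi_i$ is a piecewise linear NCP-function of the perturbed pair $(a+2^{-m}b,\ b+2^{-m}a)$.

The curve $\psi_i=1$ is the graph of $g_i(a)=\max_k(h_{ik}-2^ka)$. For $k<m$, its lines $k$ and $k+1$ meet at
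$$\alpha_{ik}=2^{-k}(h_{i,k+1}-h_{ik}).$$
Put $\xi_{ik}=2^{-k}\eta_{ik}$, so that $\xi_{ik}/2\le\xi_{i,k+1}\le\xi_{ik}$. For $|k|<m$,
$$\alpha_{i,k-1}-\alpha_{ik}=\xi_{ik}+2^{-k}\big(3\rho_{ik}\eta_{ik}-2\rho_{i,k-1}\eta_{i,k-1}-\rho_{i,k+1}\eta_{i,k+1}\big)\ge\tfrac12\xi_{ik}.\tag{11}$$
Hence line $k$ is active exactly on $[\alpha_{ik},\alpha_{i,k-1}]$, where $\alpha_{im}=-\infty$ and $\alpha_{i,-m-1}=+\infty$. A *cell* is a product of such intervals, labelled by $(k_1,\dots,k_n)$.

Let $T(z)=Mz-(g_i(z_i))_i$. For any $z,z'$ we have $T(z)-T(z')=(M+D)(z-z')$ with some $D_i\in[2^{-m},2^m]$. By (10), $T$ is injective with closed range. By invariance of domain, it is a homeomorphism of $\mathbb R^n$.

We follow the path $z(\tau)=T^{-1}(\tau w)$ in two phases:

* in Phase I, $w=(M+2^{-m}I)e$ and $\tau$ decreases from $\Theta$ to $0$;
* in Phase II, $w=-r/\|r\|$ and $\tau$ increases from $0$ to $\Theta$.

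In a given cell, with $D=\operatorname{diag}(2^{k_i})$, the path is $z=u+\tau v$, where
$$(M+D)u=(h_{ik_i})_i,\qquad(M+D)v=w.\tag{12}$$
In Phase II, put $\theta=\|r\|/\tau$ and $x=\theta z$. Then $\psi_i(x_i,F_i(x))=\theta$ for all $i$. The point $x$ moves along $-\theta u$, which is the Newton direction for the system $\psi_i(x_i,F_i(x))=0$. Thus Phase II is a damped Newton method whose steps end at the next kink.

**Algorithm 2**

* Step 1. Start: put $Z=1$ and all $\eta_{ik}=1$.
* Step 2. New run: draw new numbers $\rho_{ik}$ and put $S=2nHZ$. Begin Phase I with all $k_i=-m$.
* Step 3. Direction: solve (12).
* Step 4. Test: if $|u_i|\le S\xi_{ik_i}$ for all $i$, go to Step 5. Otherwise choose a violating $i$ and, simultaneously for all $l$, replace $\eta_{il}$ by
$$\max\{\eta_{il},\,2\eta_{ik_i}\min(1,2^{l-k_i})\}.$$
If an entry now exceeds $\Lambda$, double $Z$ and reset all entries to $1$. Return to Step 2.
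* Step 5. Move: follow $u+\tau v$ to the boundary of the cell or the end of the phase. At the end of Phase II, stop with $x=\|r\|z/\Theta$. Otherwise pass to the adjacent cell or to Phase II, respectively, and return to Step 3.

Step 4 always leaves a table. In the next three lemmas the table and $Z$ are fixed.

**Lemma 13** *Phase I starts in the interior of the cell with all $k_i=-m$. Almost surely, each phase has finitely many changes of cell. Each of them alters one label by one and leads into the interior of the new cell.*

*Proof* In the initial cell $v=e$. Since $H\le4^m$, (10) gives $\|u\|\le\Lambda^2$, and also $|\alpha_{i,-m}|\le\Lambda^2$. So $u+\Theta e$ is an interior point.

Fix a cell and a phase, and condition on the numbers $h_{ik_i}$. They determine $u$ and $v$. If $v_i\ne0$, the value of $\tau$ at which $u_i+\tau v_i$ equals a given finite endpoint of its interval is a nonconstant affine function of $h_{i,k_i+1}$ or $h_{i,k_i-1}$. These variables are independent and have densities. Almost surely, therefore, all these values of $\tau$ are distinct and differ from $0$ and $\Theta$. This holds simultaneously for the finitely many cells.

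So only one coordinate $i$ reaches an endpoint at a time. By Cramer's rule, $v_i\det(M+D)$ does not depend on $D_i$. Hence $v_i$ keeps its sign in the adjacent cell, and the path enters the interior of that cell. In each phase, the path meets a given cell for an interval of values of $\tau$, which proves finiteness. □

**Lemma 14** *Fix $y\in\mathbb R^n$ and let $z=T^{-1}(y)$. For all $i$, all $k<m$ and $0<\delta\le\frac14$,*
$$\Pr\big(|z_i-\alpha_{ik}|\le\delta\xi_{ik}\big)\le32\delta.$$

*Proof* Condition on all random variables except $\rho_{i,k+1}$. If we prescribe $z_i=s$, the equations $T_j(z)=y_j$ for $j\ne i$ determine the other coordinates continuously, by the homeomorphism argument applied to a principal submatrix. Put $\pi(s)=(Mz)_i-y_i$. This function does not depend on $\rho_{i,k+1}$.

The function $\pi$ is nondecreasing. Otherwise the difference of two such vectors $z$ would lie in the kernel of $M+D$ for some positive diagonal $D$, contrary to (1). Therefore $P(s)=\pi(s)+2^ks-h_{ik}$ increases at rate at least $2^k$. Its unique zero $s^*$ does not depend on $\rho_{i,k+1}$.

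At $z=T^{-1}(y)$ we have $\pi(z_i)=g_i(z_i)$. On the event in question, (11) shows that line $k$ or line $k+1$ is active at $z_i$. Hence $0\le P(z_i)\le2^k|z_i-\alpha_{ik}|$. It follows that $|z_i-s^*|\le\delta\xi_{ik}$, and so $|\alpha_{ik}-s^*|\le2\delta\xi_{ik}$. But $\alpha_{ik}$ is conditionally uniform on an interval of length at least $\xi_{ik}/8$, which gives the bound. □

**Lemma 15** *The expected number of executions of Step 3 in one run is $O(n^4m^3Z)$.*

*Proof* Consider the whole path of one phase, ignoring interruptions. Let $N$ count its exits from cells that pass the test of Step 4. A run executes Step 3 at most two more times than the sum of these counts over both phases.

At such an exit, $z_i=\alpha_{ik}$ for some $i$ and some $k$ with $k_i\in\{k,k+1\}$. The incoming derivative of $z_i$ with respect to $s=\ln\tau$ is $\tau v_i=\alpha_{ik}-u_i$. We have $|\alpha_{ik}|\le2H\xi_{ik}\le S\xi_{ik}$, and the test gives $|u_i|\le S\xi_{ik}$. Also $|v_i|\le\Lambda\xi_{ik}$, by (10), $\|w\|\le2^{m+1}$ and $\xi_{ik}\ge2^{-m}$. Thus
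$$|\tau v_i|\le\tfrac12V(s)\xi_{ik},\qquad V(s):=2\min\{2S,\Lambda\exp s\}.$$

For each realization and all small $\Delta>0$, every counted exit is therefore preceded by an $s$-interval of length $\Delta$ on which $|z_i-\alpha_{ik}|\le\Delta V(s)\xi_{ik}$. These intervals are disjoint. Hence
$$N\le\liminf_{\Delta\downarrow0}\frac1\Delta\sum_{i}\sum_{k<m}\int_{-\infty}^{\ln\Theta}\mathbf 1\big\{|z_i(\exp s)-\alpha_{ik}|\le\Delta V(s)\xi_{ik}\big\}\,ds.$$
The vector $w$ is not random and $V\le4S$, so Lemma 14 applies when $\Delta\le1/(16S)$. Fatou's lemma and Tonelli's theorem give
$$\mathbb E N\le64mn\int_{-\infty}^{\ln\Theta}V(s)\,ds\le64mn\,(2+16S\ln\Lambda)=O(n^4m^3Z).\qquad\square$$

**Lemma 16** *There are $O(n^3m^2)$ runs for each value of $Z$. If $Z>\zeta(M)$ or $Z\ge Q$, then $Z$ is never doubled again.*

*Proof* Each interrupted run doubles one of the $n(2m+1)$ entries, and no entry decreases while $Z$ is fixed. Since $\log_2\Lambda=4mn^2$, the first assertion follows.

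For the second, we construct a table $\eta^*$ such that, in every cell,
$$|R(D)_{ij}|\,\eta^*_{jk_j}\le Z\eta^*_{ik_i}\quad\text{for all }i,j.\tag{13}$$
If $Z\ge Q$, the table of ones works by (10). If $Z>\zeta(M)$, take weights $\eta_i(\cdot)$ satisfying (9) and put $\eta^\circ_{ik}=\eta_i(2^k)/\eta_i(2^{-m})\in[1,4^m]$. Define
$$E_{ij}=\max_{k_1,\dots,k_n}\frac{|R(D)_{ij}|\,\eta^\circ_{jk_j}}{Z\eta^\circ_{ik_i}}.$$
Then $E_{ij}\le Q$ by (10), and $E_{ij}\eta_j(2^{-m})\le\eta_i(2^{-m})$ by (9). So the product of the $E_{ij}$ around any cycle is at most $1$.

Let $\gamma_i$ be the largest product along a walk starting at $i$, where the empty walk has product $1$. Then $1\le\gamma_i\le Q^{n-1}$ and $E_{ij}\gamma_j\le\gamma_i$. Hence $\eta^*_{ik}=\gamma_i\eta^\circ_{ik}$ is a table satisfying (13).

The table of the algorithm starts below $\eta^*$. As long as it remains so, (12) and (13) give
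$$2^{k_i}|u_i|\le H\sum_j|R(D)_{ij}|\,\eta^*_{jk_j}\le\tfrac12S\,\eta^*_{ik_i}.$$
A violation at $i$ therefore implies $2\eta_{ik_i}<\eta^*_{ik_i}$. Since $\eta^*_{il}\ge\eta^*_{ik_i}\min(1,2^{l-k_i})$, the updated table is still below $\eta^*$. So no entry ever exceeds $\Lambda$. □

**Theorem 17** *Let $F(x)=Mx+r$ with a $P_0$-matrix $M$ and $r\ne0$, and let $m\ge1$ satisfy $\|M\|\le2^m$. Almost surely, Algorithm 2 stops at a point with*
$$\|\min(x,F(x))\|\le2^{-m}\max\{\|x\|,\|F(x)\|,\|r\|\}.\tag{14}$$
*The expected number of linear systems solved is $O(n^7m^5\zeta(M))$. The method needs no knowledge of $\zeta(M)$ or of the weights in (9).*

*Proof* Termination follows from Lemmas 13 and 16. By Lemma 16, the values taken by $Z$ are powers of two not exceeding $2\zeta(M)$. Each run uses new random numbers, so Lemma 15 applies conditionally on the earlier runs. Multiplying the bounds of Lemmas 15 and 16 and summing over $Z$ gives the stated expectation.

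At the end, put $y=F(x)$ and $\theta=\|r\|/\Theta$. For each $i$ we have $2^kx_i+y_i\ge\theta h_{ik}>0$ for all $k$, with equality in the first inequality for some $k$. The cases $k=\pm m$ give $x_i\ge-2^{-m}\|y\|$ and $y_i\ge-2^{-m}\|x\|$. If $x_i$ and $y_i$ are both positive, the equality gives $y_i\le\theta H\Lambda\le2^{-m}\|r\|$. This proves (14). □

**Corollary 18** *Let $M$ be a $P$-matrix, $\beta\ge\beta(M)$, $\mu=\max\{1,\|M\|\}$ and $0<\varepsilon\le1$. With $m=\lceil\log_2(4\mu\beta^2/\varepsilon)\rceil$, Algorithm 2 returns $x$ with $\|x-x^*\|\le\varepsilon\|r\|$. The expected number of linear systems is*
$$O\big(n^7\,\zeta(M)\,\log^5(2\mu\beta/\varepsilon)\big).$$

*Proof* Applying (2) at the origin gives $\|x^*\|\le\beta\|r\|$. By (2) and (14),
$$\|x-x^*\|\le\beta2^{-m}\big(\mu\|x-x^*\|+2\mu\beta\|r\|\big)\le\tfrac14\|x-x^*\|+\tfrac\varepsilon2\|r\|.$$
The error bound follows, and the count is that of Theorem 17. □

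For rational $M$, Lemma 3 and Cramer's rule supply a value of $\beta$ whose logarithm is polynomial in the encoding length.

## 6 Examples

**Example 1** This family separates the parameters in our bounds from the handicap. For $0<\sigma\le1$ let
$$A_\sigma=\begin{pmatrix}1&1&1\\0&2&1\\1&1&1+\sigma\end{pmatrix},\qquad B_\sigma=\begin{pmatrix}\sigma&1\\-1&\sigma\end{pmatrix}.$$
The principal minors of $A_\sigma$ are $1,2,1+\sigma,2,\sigma,1+2\sigma,2\sigma$, so it is a $P$-matrix. For $J=\{1\},\{2\},\{3\},\{1,2\},\{1,3\},\{2,3\}$, the norms in the formula for $\chi$ are
$$2,\quad\tfrac12,\quad\tfrac2{1+\sigma},\quad\tfrac12,\quad1,\quad\tfrac2{1+2\sigma}.$$
Thus $\chi(A_\sigma)=2$. By Lemma 3, $\beta(\omega A_\sigma)\le3$ for some $\omega=O(1/\sigma)$. After this scaling, Theorem 10 applies with $\beta=3$, $\Gamma=0$ and $m=O(\log(2/\sigma))$.

On the other hand, the vectors $(1,-2,0)$ and $(2+3\sigma,1,-3)$ have componentwise products $x_i(A_\sigma x)_i$ equal to $(-1,8,0)$ and $(3\sigma(2+3\sigma),-1,0)$. So $\kappa=\kappa(UA_\sigma)$ satisfies
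$$U_{11}\le8(1+4\kappa)U_{22},\qquad U_{22}\le15\sigma(1+4\kappa)U_{11}.$$
Consequently $1+4\kappa^*(A_\sigma)\ge(120\sigma)^{-1/2}$.

The block diagonal matrix $M_\sigma=A_\sigma\oplus B_\sigma$ inherits this lower bound. Lemma 3 with $J=\{4\}$ and $J=\{5\}$ gives $\beta(UM_\sigma V)\ge1/\sigma$ for all positive diagonal $U,V$. But $B_\sigma$ has handicap zero, so choosing weights blockwise gives $\zeta(M_\sigma)\le2$. For $\sigma=2^{-L}$, the optimized handicap and the optimally scaled $\beta$ are both exponential in $L$, while the bound of Corollary 18 is polynomial in $L$.

**Example 2** The cubic free boundary problem of [1, Problem 2] has $F(x)=Ax+(x_i^3)_i+r$. Here $A$ is the five-point matrix for mesh size $1/\ell$, including the factor $\ell^2$.

Let $w$ take the value $1+t(1-t)/2$ at nodes with abscissa $t$. For any nonnegative diagonal $E$ and $s\in[0,1]^n$, the matrix $G=I-D_s+D_s(A+E)$ has nonpositive off-diagonal entries and satisfies $Gw\ge e$. Hence $G^{-1}\ge0$ and $\|G^{-1}\|\le\frac98$, so we may take $\beta=\frac98$.

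The boundary data lie in $[0,\frac14]$ and the source term is bounded by $4$. Thus $x^0=e/4$ gives $F(x^0)\ge-4e$ and $\theta_0\lesssim1$. Since $\min(x,F(x))-\min(x^0,F(x^0))=G(x-x^0)$ for some such $G$, we have $\|x\|\lesssim1$ on $\mathcal L$. So $\Gamma\lesssim1$, and $m=O(\log\ell)$ suffices. For $\varepsilon\le1$, Theorem 10 gives $O(\log\ell\cdot\log(2/\varepsilon))$ iterations.

## 7 Concluding remarks

A multiscale version of $\phi_\lambda$ yields a modified Newton method that is globally convergent for $P_0$-functions and superlinearly convergent at $b$-regular solutions. Under the hypotheses of Theorem 10, its iteration bound is independent of the dimension and logarithmic in the norm of the Jacobian. For affine problems, adapting the NCP-functions leaves $\zeta(M)$ as the only condition number that enters other than through a logarithm.

Algorithm 2 is randomized, is analyzed in exact arithmetic and returns an approximate solution. When $\kappa$ is small, its polynomial factor makes our bound weaker than that of [10]. We have not bounded $\zeta(M)$ polynomially for general $P$-matrices, so no polynomial algorithm for that whole class follows. Neither method has been tested numerically. Extending Theorem 17 to nonlinear mappings is left open.
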